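# Optimal Algorithms for Convex Nested Optimization with Wide Structured Non-smooth Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-smooth convex function with a computable prox-mapping can often be handled in $O(1/\epsilon)$ steps rather than $O(1/\epsilon^2)$. In nested composite optimization the inner layers are vector-valued, and the sequential dual methods of Zhang and Lan compute one prox-mapping for each of the $m$ components of a layer. We ask how the complexity depends on the width $m$ when the Lipschitz constants of the layers are fixed. For any fixed number of layers, and deterministic methods that query $b$ components at a time, we show that the optimal number of passes over the components is
$$\Theta\big(\min\{(\sqrt b+\log m)/\epsilon,\ 1/\epsilon^2\}\big).$$
Thus simultaneous updates cost a factor $\sqrt m$, sequential updates cost a factor $\log m$, and neither factor can be removed. The upper bound comes from a dyadic sequential dual method, which visits the components along a binary tree of damped reflections. The logarithmic lower bound holds for every adaptive query order and is built from the discrete Hilbert transform. We also settle the strongly convex case and extend the method to compositions with stochastic smooth layers.

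## 1 Introduction

### 1.1 Motivation

Nested problems of the form
$$\min_{x\in X}\{f(x):=f_1\circ f_2\circ\cdots\circ f_k(x)+u(x)\},\qquad f_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}},\quad n_0=1, \tag{1.1}$$
arise in risk-averse optimization and machine learning. Much of their theory concerns smooth outer layers [5, 6]. Zhang and Lan [1] allow a convex composition to mix smooth, general non-smooth and *structured non-smooth* layers. A layer of the last kind is accessed through the prox-mappings of its scalar components. As in Nesterov's smoothing [4], the purpose of this structure is to replace an error of order $1/\sqrt N$ after $N$ iterations by one of order $1/N$.

When the structured layer is the scalar outer function, this improvement is proved in [1, Section 2]. The multi-layer theorem in [1, Section 4.2] assigns the same kind of $O(1/N)$ term to every structured layer. That term involves only the operator norms of subgradient matrices and the diameter of $X$. The theorem is presented as a generalization of the earlier cases, without a separate proof.

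Wide layers, however, have a feature that scalar ones lack. A 1-Lipschitz map may consist of $m$ functions of separate coordinates, each with Lipschitz constant 1. It may also consist of $m$ functions of the same coordinates, each with Lipschitz constant $1/\sqrt m$. These situations call for very different prox stepsizes, and one layer can contain both. This leads to our question.

> **What does the width of a structured non-smooth layer cost, and does it matter whether its components are updated together or one after another?**

The theory of finite sums does not answer this, even for $f_1(y)=m^{-1/2}\sum_jy_j$ and a 1-Lipschitz $f_2$. Here $f_1\circ f_2$ is an average of $m$ functions with Lipschitz constants up to $\sqrt m$. The deterministic bounds of Woodworth and Srebro [3] then place the number of passes between $1/\epsilon$ and $\sqrt m/\epsilon$.

### 1.2 Our Contributions

We close this gap for every degree of parallelism.

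**Table 1.** Passes needed by deterministic methods, for unit Lipschitz constants and radius. Each entry is capped at $1/\epsilon^2$.

| Queries per round | From [3], averaging outer layer | This paper, any fixed $k\ge2$ |
|---|---|---|
| $m$ | $\Omega(1/\epsilon)$, $O(\sqrt m/\epsilon)$ | $\Theta(\sqrt m/\epsilon)$ |
| $1$ | the same | $\Theta(\log m/\epsilon)$ |
| $b$ | the same | $\Theta((\sqrt b+\log m)/\epsilon)$ |

First, we propose the dyadic sequential dual (DSD) method. Its error after $N$ iterations is $O(k(\sqrt b+\log m)/N)$. An iteration queries each component twice, and the method stores $O(m)$ vectors per layer.

Second, we prove matching lower bounds without any linear-span assumption. They hold for two layers and under the operator-norm hypothesis of [1]. Hence the constant in the $O(1/N)$ term of [1, Section 4.2] must grow at least like $\sqrt m$ for the method given there, and at least like $\log m$ for any deterministic method.

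Third, we obtain matching bounds when $u$ is strongly convex. We also give a rate of the form $1/N^2+(\sqrt b+\log m)/N+\sigma/\sqrt N$ when some layers are smooth and stochastic.

Several ingredients come from earlier work. Reflections are the basis of Peaceman–Rachford splitting [7]. Splittings that feed each resolvent into later ones are studied in [8, 9, 10], and on rooted trees in [11]. What is new here is the dyadic arrangement, with damping of order $1/\log m$, and its logarithmic bound. Our outer loop follows the predictor–corrector method of Chen and Teboulle [12], analyzed as in [13]. Triangular truncation, with its logarithmic growth, is familiar from Gauss–Seidel theory [14], and related truncations enter the analysis of cyclic coordinate methods [15]. Pairing a dyadic upper bound with a Hilbert-kernel example is modeled on the Rademacher–Menshov theorem [21]. The lower bounds use a resisting oracle [16], and the division of the queries into phases follows [3].

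Section 2 treats compositions of structured non-smooth layers, and Section 3 adds stochastic smooth layers. Section 4 gives two applications and Section 5 concludes. The lower bounds are proved in the Appendix.

### 1.3 Notations & Assumptions

- $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $[\cdot]_Y$ is the projection onto $Y$.
- The set $X$ is closed and convex, and $u$ is closed, convex and finite on $X$. Both are known. We are given $x^0\in X$ and $D>0$ with $\|x^0-x^*\|\le D$ for a minimizer $x^*$.
- Each $f_i$ has convex components $f_{i,j}$ and is $M_i$-Lipschitz as a map on $\mathbb R^{n_i}$. We write $M_{i:j}=M_i\cdots M_j$, $M=M_{1:k}$ and $F_i=f_1\circ\cdots\circ f_i$.
- *Compositional convexity.* For each $i\ge2$, either $f_i$ is known to be affine, or $F_{i-1}$ is non-decreasing in every coordinate. This is implied by [1, Assumption 2]. By induction, every $F_i$ is convex.
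- A *query* to a component $g$ of a structured layer is a pair $(w,\tau)$ with $\tau\ge0$. The answer is $(y,g(y),\pi)$, where
$$y=w-\tau\pi,\qquad \pi\in\partial g(y). \tag{1.2}$$
For $\tau=0$ this is a first-order query. For $w=\tilde y+\tau\pi^0$, the vector $\pi$ maximizes $\langle\pi,\tilde y\rangle-g^*(\pi)-\frac\tau2\|\pi-\pi^0\|^2$. This is the dual prox-mapping used in [1].
- Each structured layer has at most $m\ge2$ components. For $1\le b\le m$, a *$b$-parallel method* submits at most $b$ queries per round, chosen from the answers of earlier rounds. One *pass* means $m/b$ rounds. We put
$$h:=\lceil\log_2(m/b)\rceil,\qquad \omega:=\sqrt b+h=\Theta(\sqrt b+\log m).$$
- Replace $f_i$ by $y\mapsto f_i(M_{i+1:k}y)/M_{i:k}$ and $u$ by $u/M$. This makes every layer 1-Lipschitz, divides $f$ by $M$, and preserves query counts. The algorithms and their analysis refer to this normalized problem. The error bounds in the theorems refer to the original one.

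## 2 Wide Structured Non-smooth Problems

In this section all layers are structured. We describe the method, state the upper and lower bounds, and then prove convergence.

### 2.1 The DSD Method

Give layer $i$ its own argument $v_i$, and set $f_{k+1}:=\mathrm{id}$ and $v_{k+1}:=x$. We work with the Lagrangian
$$f_1(v_1)+u(x)+\sum_{i=1}^k\langle\lambda_i,f_{i+1}(v_{i+1})-v_i\rangle,\qquad \lambda_i\in\Lambda_i.$$
Here $\Lambda_i$ is the unit ball of $\mathbb R^{n_i}$ if $f_{i+1}$ is known to be affine, and the non-negative part of that ball otherwise.

The method generates $x^t\in X$, $v_i^t$, $\lambda_i^t$, and approximate outputs $z_i^t$ of the layers. We use the conventions
$$\lambda_0^t=\hat\lambda_0=1,\qquad v_{k+1}^t=z_{k+1}^t=x^t,\qquad r_i^t=z_{i+1}^t-v_i^t.$$
Let $v_{k+1}^*=x^*$ and $v_i^*=f_{i+1}(v_{i+1}^*)$. Given weights $a_t\in(0,1]$, put $A_t=\sum_{s\le t}a_s$. A bar denotes the weighted average over $t=1,\dots,N$.

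**Lemma 1.** *Choose $\hat\lambda_i\in\partial F_i(f_{i+1}(\bar v_{i+1}))$ for $1\le i\le k$. Then $\hat\lambda_i\in\Lambda_i$, and*
$$A_N\,(f(\bar x)-f(x^*))\le Q_0+\sum_{i=1}^k(Q_i+Q_i^\lambda),$$
*where*
$$\begin{aligned}
Q_0&=\sum_ta_t\big[u(x^t)-u(x^*)+\langle\lambda_k^t,x^t-x^*\rangle\big],\qquad Q_i^\lambda=\sum_ta_t\langle\hat\lambda_i-\lambda_i^t,r_i^t\rangle,\\
Q_i&=\sum_ta_t\big[\langle\lambda_{i-1}^t,z_i^t-f_i(v_i^*)\rangle+\langle\hat\lambda_{i-1},f_i(\bar v_i)-z_i^t\rangle-\langle\lambda_i^t,v_i^t-v_i^*\rangle\big].
\end{aligned}$$

*Proof.* The inclusion follows from compositional convexity and the fact that $F_i$ is 1-Lipschitz. On the right-hand side, all terms containing $\lambda_i^t$ with $i\ge1$ cancel. By convexity of $u$, what remains is at least $A_N$ times
$$u(\bar x)+f_1(\bar v_1)+\sum_{i=1}^k\langle\hat\lambda_i,f_{i+1}(\bar v_{i+1})-\bar v_i\rangle-f(x^*).$$
The $i$th inner product is at least $F_{i+1}(\bar v_{i+1})-F_i(\bar v_i)$, where $F_{k+1}=F_k$. These differences telescope. ∎

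To control $Q_i$, we would like to apply the prox-mapping of $\langle\lambda_{i-1}^t,f_i\rangle$. The oracle does not supply it, so we replace it by one *sweep* through the components.

Fix a layer $g$. Split its component indices into at most $\lceil m/b\rceil$ blocks of size at most $b$, and add empty blocks until there are $2^h$. Place the blocks at depth $h$ of a complete binary tree. The children of a block are its individual indices, which are the leaves at depth $h+1$. We write $j\in J$ when index $j$ lies below, or equals, the node $J$.

For a base stepsize $\eta>0$, let $\delta=1/\max\{h,1\}$ and
$$\eta_\ell=(1+\delta)^\ell\eta\quad(0\le\ell\le h),\qquad \eta_{h+1}=b\eta_h,$$
$$\gamma_\ell=\frac{\delta}{(1+\delta^2)\eta_{\ell-1}}\quad(1\le\ell\le h),\qquad \gamma_{h+1}=\frac1{\eta_{h+1}}.$$
Each non-root node $J$ stores a vector $s_J$, which starts at zero and is kept between sweeps. It predicts the weighted sum $p_J$ of the subgradients below $J$.

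**Algorithm 1: Sweep$(g,\lambda,w,a)$.** Call Visit$(\text{root},w)$ and return $(y_{\rm root},z)$. For a node $I$ of depth $\ell$, Visit$(I,w_I)$ does the following.

1. If $I$ is the leaf $j$, query $g_j$ at $(w_I,a\eta_{h+1}\lambda_j)$. With the answer $(y,g_j(y),\pi)$, set $p_I=\lambda_j\pi$ and $z_j=g_j(y)$.
2. Otherwise let $c=w_I-a\eta_\ell\sum_Js_J$, where $J$ runs over the children of $I$.
   - If $\ell=h$, call Visit$(J,\,c+a\eta_{h+1}s_J)$ for all children simultaneously.
   - If $\ell<h$, call Visit$(J_1,\,c+a\eta_{\ell+1}s_{J_1})$, and then Visit$(J_2,\,c+a\eta_{\ell+1}s_{J_2}-2a\eta_\ell(p_{J_1}-s_{J_1}))$.

   Then set $p_I=\sum_Jp_J$.
3. Set $y_I=w_I-a\eta_\ell p_I$. For each child $J$, update $s_J\leftarrow s_J-a\gamma_{\ell+1}(y_J-y_I)$.

A negative $\lambda_j$ occurs only for an affine layer. In that case Step 1 is computed from a first-order query.

**Algorithm 2: the DSD method.** Set $v_{k+1}^0=x^0$. For $i=k,\dots,1$, set $v_i^0=f_{i+1}(v_{i+1}^0)$ and $\mu_i^0=0$. For $t=1,\dots,N$, perform the steps below, with $i$ ranging over $1,\dots,k$.

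1. $\tilde r_i^t=f_{i+1}(v_{i+1}^{t-1})-v_i^{t-1}$ and $\lambda_i^t=[\mu_i^{t-1}+a_t\beta\tilde r_i^t]_{\Lambda_i}$.
2. $(v_i^t,z_i^t)=\text{Sweep}(f_i,\ \lambda_{i-1}^t,\ v_i^{t-1}+a_t\eta\lambda_i^t,\ a_t)$.
3. $x^t=\arg\min_{x\in X}\ u(x)+\langle\lambda_k^t,x\rangle+\|x-x^{t-1}\|^2/(2a_t\eta)$.
4. $\mu_i^t=[\mu_i^{t-1}+a_t\beta r_i^t]_{\Lambda_i}$.

Return $\bar x$.

An iteration uses at most $2\lceil m/b\rceil$ rounds per layer.

### 2.2 Convergence Results

**Theorem 1.** *With $a_t=1$, $\eta=D/(2\omega)$ and $\beta=1/(4\omega D)$, Algorithm 2 satisfies*
$$f(\bar x)-f(x^*)\le\frac{5k\,\omega MD}{N}.$$

**Theorem 2.** *Let $u$ be $\alpha$-strongly convex. Start from the minimizer of $u$ over $X$. In stage $s=0,1,\dots$, restart the method of Theorem 1 from the current point, with $D=2^{-s/2}M/\alpha$ and $N=\lceil20k\omega2^{s/2}\rceil$. An $\epsilon$-optimal point is reached within $O(k\omega M/\sqrt{\alpha\epsilon})$ iterations in total.*

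We make two remarks. First, the components may be placed in the tree in any order, and the method needs no information about which variables they share. Second, suppose the prox-mapping of every combination $\langle\lambda,f_i\rangle$ is available, as it is for coordinatewise layers. It can then replace the sweep, and the same proof gives Theorem 1 with $\omega=1$. The dependence on width therefore comes entirely from componentwise access.

### 2.3 Lower Complexity Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $1\le b\le m$, $N\ge1$ and $n\ge12Nm$ be integers, and let $M_1,M_2>0$. Put*
$$f_1(y)=\frac{M_1}{\sqrt m}\sum_{j=1}^my_j,\qquad \theta=c\min\Big\{\frac\omega N,\frac1{\sqrt N}\Big\}.$$
*For every deterministic $b$-parallel method using at most $Nm/b$ rounds, there are polytopes $\Pi_1,\dots,\Pi_m\subset\mathbb R^n$ and an oracle (1.2) for the components $f_{2,j}(x)=\max_{\pi\in\Pi_j}\langle\pi,x\rangle$ such that:*

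*a) every matrix whose $j$th row lies in $\Pi_j$ for all $j$ has norm at most $M_2$;*

*b) the output $\bar x$ satisfies $f_1(f_2(\bar x))\ge0$;*

*c) some unit vector $x^\circ$ satisfies $f_1(f_2(x^\circ))\le-M\theta$.*

Part a) is the hypothesis placed on structured layers in [1, Section 4.2]. It implies that $f_2$ is $M_2$-Lipschitz. The proof is in the Appendix.

**Corollary 1.** *Fix $k\ge2$. Let $\chi=MD/\epsilon$ in the convex case, and $\chi=M/\sqrt{\alpha\epsilon}$ when $u$ is $\alpha$-strongly convex. Suppose $\chi$ exceeds a suitable absolute constant and the dimension of $x$ is unrestricted. Then the optimal worst-case number of rounds for deterministic $b$-parallel methods is*
$$\Theta\Big(\frac mb\,\min\big\{(\sqrt b+\log m)\,\chi,\ \chi^2\big\}\Big).$$

*Proof.* Theorems 1 and 2 give the first upper bound. A forward evaluation of the layers and the chain rule give a subgradient of $F_k$. The proximal subgradient method [18] then gives the second upper bound.

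For the lower bound, use Theorem 3, adding scalar identity layers if $k>2$. Its composition is positively homogeneous. With $u=0$, $x^0=0$ and $X$ the centered ball of radius $D$, the error is at least $MD\theta$. With $u=\frac\alpha2\|\cdot\|^2$ and $X$ the centered ball of radius $M/\alpha$, comparison with $(M\theta/\alpha)x^\circ$ gives an error of at least $M^2\theta^2/(2\alpha)$. In both cases accuracy $\epsilon$ forces $N=\Omega(\min\{\omega\chi,\chi^2\})$. ∎

Three consequences deserve mention.

First, the multi-layer method of [1] updates all components of a layer together, so it has $b=m$. On noiseless instances with $m\ge N$, its worst-case error is $\Omega(MD/\sqrt N)$. The two-layer theorem of [1] with a scalar structured outer function is not affected.

Second, at high accuracy, parallel queries give a linear speed-up precisely in the range $b=O(\log^2m)$. Beyond that range, the number of rounds decreases like $1/\sqrt b$.

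Third, once $b\ge\chi^2$ or $m\ge e^\chi$, componentwise prox-mappings give no improvement in order over subgradients.

### 2.4 Convergence Proofs

Put $\Gamma=4\omega^2\eta$. The next proposition says that a sequence of sweeps behaves like a sequence of exact prox-mappings, up to a total error that does not grow with $N$.

**Proposition 1.** *Let $g$ be 1-Lipschitz with convex components. Let $(y^t,z^t)=\mathrm{Sweep}(g,\lambda^t,w^t,a_t)$ for $t=1,\dots,N$, where the $w^t$ are arbitrary. Let $\|\hat\lambda\|\le1$, and assume that $\lambda^t,\hat\lambda\ge0$ unless $g$ is affine. Then, for every $y^*$,*
$$\begin{aligned}
&\sum_ta_t\big[\langle\lambda^t,z^t-g(y^*)\rangle+\langle\hat\lambda,g(\bar y)-z^t\rangle\big]\\
&\qquad\le\frac1\eta\sum_t\langle w^t-y^t,y^t-y^*\rangle+\frac\Gamma2-\frac1{2\Gamma}\sum_t\|z^t-g(y^t)\|^2.
\end{aligned}$$

*Proof.* We first note that
$$\sum_{\ell=1}^{h+1}\gamma_\ell^{-1}\le\Gamma. \tag{2.1}$$
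For $h=0$ the sum is $b\eta$. For $h\ge1$ we have $(1+\delta)^h\le e$, so the sum is at most $[(e-1)(h^2+1)+eb]\eta\le4\omega^2\eta$.

*Step 1: one node.* Consider one sweep and omit $t$. For a child $J$ of a node $I$ of depth $\ell$, put $d_J=y_J-y_I$ and $q_J=p_J-s_J$, with $s_J$ taken before its update. We claim that
$$a\sum_J\langle q_J,d_J\rangle\le-\gamma_{\ell+1}\sum_J\|d_J\|^2, \tag{2.2}$$
where the sums are over the children of $I$.

Observe that $y_I=c-a\eta_\ell\sum_Jq_J$. If $\ell<h$, it follows that
$$d_{J_1}=a\eta_\ell(q_{J_2}-\delta q_{J_1}),\qquad d_{J_2}=-a\eta_\ell(q_{J_1}+\delta q_{J_2}).$$
Therefore
$$\sum_J\langle q_J,d_J\rangle=-a\eta_\ell\delta\sum_J\|q_J\|^2,\qquad \sum_J\|d_J\|^2=a^2\eta_\ell^2(1+\delta^2)\sum_J\|q_J\|^2,$$
and (2.2) holds with equality.

If $\ell=h$, then $d=-a\eta_{h+1}Wq$, where $W=\mathrm{Id}-b^{-1}\mathbf 1\mathbf 1^\top$ acts on the child index. There are at most $b$ children, so $0\preceq W\preceq\mathrm{Id}$. Hence $W^2\preceq W$, which gives (2.2).

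*Step 2: the whole tree.* Choose $\hat\pi_j\in\partial g_j(\bar y)$ and put $\hat p_J=\sum_{j\in J}\hat\lambda_j\hat\pi_j$. This is a subgradient of the convex function $\sum_{j\in J}\hat\lambda_jg_j$, whose Lipschitz constant is at most $(\sum_{j\in J}\hat\lambda_j^2)^{1/2}$. Thus, for every $\ell$,
$$\sum_{J\text{ at depth }\ell}\|\hat p_J\|^2\le1. \tag{2.3}$$
For $J$ at depth $\ell$, the update $s_J^+=s_J-a\gamma_\ell d_J$ gives
$$a\langle s_J-\hat p_J,d_J\rangle=\frac{\|s_J-\hat p_J\|^2-\|s_J^+-\hat p_J\|^2}{2\gamma_\ell}+\frac{a^2\gamma_\ell}2\|d_J\|^2.$$
Also, $y_j-y_{\rm root}$ is the sum of the $d_J$ along the path to the leaf $j$. Hence
$$\sum_j\langle p_j-\hat p_j,y_j-y_{\rm root}\rangle=\sum_{J\ne\rm root}\langle p_J-\hat p_J,d_J\rangle.$$
Write $p_J-\hat p_J=q_J+(s_J-\hat p_J)$, and let $E_\ell^t=\sum_{J\text{ at depth }\ell}\|d_J^t\|^2$. Summing over $t$ and using (2.1)–(2.3) and $a_t\le1$, we obtain
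$$\sum_ta_t\sum_j\langle p_j^t-\hat p_j,y_j^t-y^t\rangle\le\frac\Gamma2-\frac12\sum_{t,\ell}\gamma_\ell E_\ell^t. \tag{2.4}$$

*Step 3: the output.* Let $z^{(\ell)}$ have $j$th entry $g_j(y_J^t)$, where $J$ is the node of depth $\ell$ containing $j$. Then $z^{(0)}=g(y^t)$ and $z^{(h+1)}=z^t$. Applying the Lipschitz bound within each $J$ gives $\|z^{(\ell)}-z^{(\ell-1)}\|^2\le E_\ell^t$. By the Cauchy–Schwarz inequality and (2.1),
$$\|z^t-g(y^t)\|^2\le\Gamma\sum_\ell\gamma_\ell E_\ell^t. \tag{2.5}$$

Finally, the subgradient inequalities give
$$\langle\lambda^t,z^t-g(y^*)\rangle+\langle\hat\lambda,g(\bar y)-z^t\rangle\le\sum_j\big[\langle p_j^t,y_j^t-y^*\rangle+\langle\hat p_j,\bar y-y_j^t\rangle\big].$$
The right-hand side equals
$$\sum_j\langle p_j^t-\hat p_j,y_j^t-y^t\rangle+\langle p_{\rm root}^t,y^t-y^*\rangle+\langle\hat p_{\rm root},\bar y-y^t\rangle.$$
Multiply by $a_t$ and sum. The last term disappears, and $a_tp_{\rm root}^t=(w^t-y^t)/\eta$. Now (2.4) and (2.5) give the result. ∎

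**Proof of Theorem 1.** We keep general weights $a_t\in(0,1]$ for later use. Let
$$V_i=\sum_t\|v_i^t-v_i^{t-1}\|^2,\qquad Z_i=\sum_t\|z_i^t-f_i(v_i^t)\|^2,$$
so that $Z_{k+1}=0$. The initialization gives $\|v_i^0-v_i^*\|\le D$, and hence
$$2\sum_t\langle v_i^{t-1}-v_i^t,v_i^t-v_i^*\rangle\le D^2-V_i.$$
The optimality condition in Step 3 of Algorithm 2 and Proposition 1 therefore yield
$$Q_0\le\frac{D^2-V_{k+1}}{2\eta},\qquad Q_i\le\frac{D^2-V_i}{2\eta}+\frac\Gamma2-\frac{Z_i}{2\Gamma}. \tag{2.6}$$

Next we bound $Q_i^\lambda$, omitting the index $i$. The two projections satisfy
$$\begin{aligned}
2a_t\beta\langle r^t,\hat\lambda-\mu^t\rangle&\le\|\hat\lambda-\mu^{t-1}\|^2-\|\hat\lambda-\mu^t\|^2-\|\mu^t-\mu^{t-1}\|^2,\\
2a_t\beta\langle\tilde r^t,\mu^t-\lambda^t\rangle&\le\|\mu^t-\mu^{t-1}\|^2-\|\mu^t-\lambda^t\|^2.
\end{aligned}$$
Add to these the inequality
$$2a_t\beta\langle r^t-\tilde r^t,\mu^t-\lambda^t\rangle\le\beta^2\|r^t-\tilde r^t\|^2+\|\mu^t-\lambda^t\|^2.$$
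Summing over $t$ gives $Q_i^\lambda\le\frac1{2\beta}+\frac\beta2\sum_t\|r_i^t-\tilde r_i^t\|^2$. Moreover,
$$\|r_i^t-\tilde r_i^t\|\le\|z_{i+1}^t-f_{i+1}(v_{i+1}^t)\|+\|v_{i+1}^t-v_{i+1}^{t-1}\|+\|v_i^t-v_i^{t-1}\|.$$
It follows that
$$Q_i^\lambda\le\frac1{2\beta}+\beta Z_{i+1}+2\beta(V_i+V_{i+1}). \tag{2.7}$$

The stated stepsizes satisfy $\beta=1/(2\Gamma)$ and $4\beta\le1/(2\eta)$. So when (2.6) and (2.7) are added, every $V_i$ and $Z_i$ has a non-positive coefficient. For the normalized problem, Lemma 1 gives
$$N(f(\bar x)-f(x^*))\le\frac{(k+1)D^2}{2\eta}+\frac{k\Gamma}2+\frac k{2\beta}=(4k+1)\omega D.\qquad∎$$

**Proof of Theorem 2.** If $x^0$ minimizes $u$ over $X$, then
$$f(x^0)-f(x^*)\le M\|x^0-x^*\|-\tfrac\alpha2\|x^0-x^*\|^2\le M^2/(2\alpha).$$
Suppose stage $s$ starts with a gap of at most $2^{-s}M^2/(2\alpha)$. By strong convexity, the stated $D$ bounds the distance to $x^*$. Theorem 1 then halves the bound on the gap. The iteration counts grow geometrically, and $\lceil\log_2(M^2/(2\alpha\epsilon))\rceil$ stages suffice. ∎

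## 3 Multi-layer Problems with Stochastic Smooth Layers

### 3.1 The Method and Convergence Guarantee

Now let the layers with indices in a set $\mathfrak S$ have $L_i$-Lipschitz Jacobians. They are accessed through independent calls to an unbiased oracle. As in [1], we assume
$$\mathbb E\|\nabla f_i(y,\xi)-\nabla f_i(y)\|^2\le\sigma_i^2,\qquad \mathbb E\|f_i(y,\xi)-f_i(y)\|^2\le\sigma_i^2M_{i+1:k}^2D^2.$$
The other layers remain structured. After normalization, the smoothness and noise constants are bounded by
$$L:=\max_{i\in\mathfrak S}L_iM_{i+1:k}/M_i,\qquad \sigma:=\max_{i\in\mathfrak S}\sigma_i/M_i.$$

For $i\in\mathfrak S$, let $\mathcal L_i^t$ be the linearization of $f_i$ at
$$\underline v_i^t=\Big(\sum_{s<t}a_sv_i^s+a_tv_i^{t-1}\Big)\Big/A_t.$$
This is the search point of accelerated stochastic approximation [17]. Three oracle calls there give independent unbiased affine estimates $\mathcal L_{i,1}^t,\mathcal L_{i,2}^t,\mathcal L_{i,3}^t$, in the spirit of the repeated sampling in [1].

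In Step 1 of Algorithm 2, replace $f_i(v_i^{t-1})$ by $\mathcal L_{i,1}^t(v_i^{t-1})$. In Step 2, replace the sweep for layer $i$ by
$$v_i^t=\big[v_i^{t-1}+a_t\eta\big(\lambda_i^t-(\nabla\mathcal L_{i,2}^t)^\top\lambda_{i-1}^t\big)\big]_{\mathbb B_i},\qquad z_i^t=\mathcal L_{i,3}^t(v_i^t),$$
where $\mathbb B_i$ is the ball of radius $D$ around $v_i^0$.

**Theorem 4.** *Let $\bar\omega=\max\{\omega,\ LD/N,\ \sigma\sqrt N\}$. With $a_t=t/N$, $\eta=D/(8\bar\omega)$ and $\beta=1/(2\bar\omega D)$, the modified method satisfies*
$$\mathbb E[f(\bar x)-f(x^*)]\le44\,kM\max\Big\{\frac{LD^2}{N^2},\ \frac{\omega D}N,\ \frac{\sigma D}{\sqrt N}\Big\}.$$

The width enters only the middle term. Theorem 3 shows that its factor $\omega$ is necessary for deterministic methods already when $L=\sigma=0$.

### 3.2 Convergence Analysis

**Proof of Theorem 4.** Lemma 1, and the bounds (2.6) for $Q_0$ and for the structured layers, hold on every sample path. Fix $i\in\mathfrak S$ and define
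$$\zeta_1^t=(\mathcal L_{i,1}^t-\mathcal L_i^t)(v_i^{t-1}),\quad \zeta_2^t=(\nabla\mathcal L_{i,2}^t-\nabla\mathcal L_i^t)^\top\lambda_{i-1}^t,\quad \zeta_3^t=(\mathcal L_{i,3}^t-\mathcal L_i^t)(v_i^t).$$
Each is centered given all earlier calls. Since $\mathbb B_i$ has diameter $2D$, their second moments are at most $9\sigma^2D^2$, $\sigma^2$ and $9\sigma^2D^2$, respectively.

The map $\mathcal L_i^t$ is 1-Lipschitz. Hence (2.7) remains valid if we redefine $Z_i=\sum_t\|\zeta_3^t-\zeta_1^t\|^2$, and then $\mathbb EZ_i\le18N\sigma^2D^2$.

To bound $Q_i$, substitute $z_i^t=\mathcal L_i^t(v_i^t)+\zeta_3^t$. This produces three groups of terms.

First, $\langle\lambda_{i-1}^t,f_i(v_i^*)-\mathcal L_i^t(v_i^*)\rangle\ge0$ by convexity. The projection step therefore gives
$$\sum_ta_t\big[\langle\lambda_{i-1}^t,\mathcal L_i^t(v_i^t)-f_i(v_i^*)\rangle-\langle\lambda_i^t,v_i^t-v_i^*\rangle\big]\le\frac{D^2-V_i}{2\eta}-\sum_ta_t\langle\zeta_2^t,v_i^t-v_i^*\rangle.$$
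The quantity $\langle\zeta_2^t,v_i^{t-1}-v_i^*\rangle$ has mean zero. By Young's inequality, the last term contributes at most $2N\eta\sigma^2+\mathbb EV_i/(8\eta)$ in expectation.

Second, $\psi=\langle\hat\lambda_{i-1},f_i\rangle$ is convex and $L$-smooth. The running average $\bar v_i^t$ satisfies $\bar v_i^t-\underline v_i^t=(a_t/A_t)(v_i^t-v_i^{t-1})$. Thus
$$A_t\psi(\bar v_i^t)\le A_{t-1}\psi(\bar v_i^{t-1})+a_t\langle\hat\lambda_{i-1},\mathcal L_i^t(v_i^t)\rangle+\frac{La_t^2}{2A_t}\|v_i^t-v_i^{t-1}\|^2.$$
Since $a_t^2/(2A_t)\le1/N$, we get $\sum_ta_t\langle\hat\lambda_{i-1},f_i(\bar v_i)-\mathcal L_i^t(v_i^t)\rangle\le LV_i/N$.

Third,
$$\mathbb E\sum_ta_t\langle\lambda_{i-1}^t-\hat\lambda_{i-1},\zeta_3^t\rangle\le\mathbb E\Big\|\sum_ta_t\zeta_3^t\Big\|\le3\sigma D\sqrt N.$$

Because $L/N\le1/(8\eta)$, these three estimates give
$$\mathbb EQ_i\le\frac{D^2}{2\eta}-\frac{\mathbb EV_i}{4\eta}+2N\eta\sigma^2+3\sigma D\sqrt N.$$

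The stepsizes satisfy $4\beta\le1/(4\eta)$ and $\beta\le1/(2\Gamma)$. So all the $V_i$, and the $Z_i$ of the structured layers, can again be discarded. The remaining terms are bounded as follows:

- the distance terms total at most $8k\bar\omega D$;
- the terms $1/(2\beta)$ total $k\bar\omega D$;
- a structured layer adds $\Gamma/2\le\bar\omega D/4$;
- a smooth layer adds at most $(\frac14+3+9)\bar\omega D$.

The sum is at most $22k\bar\omega D$. Lemma 1 and $A_N\ge N/2$ complete the proof. ∎

## 4 Applications

### 4.1 Deterministic Finite-Sum Optimization

Consider minimizing $\frac1m\sum_jg_j(x)$, where each $g_j$ is convex and $G$-Lipschitz on $\mathbb R^n$. Define
$$\bar G^2:=\sup_{x\ne x'}\frac1m\sum_{j=1}^m\frac{|g_j(x)-g_j(x')|^2}{\|x-x'\|^2}.$$
We always have $\bar G\le G$, and $\bar G$ can be as small as $G/\sqrt m$. For example, if $g_j(x)=\varphi_j(T_jx)$ with 1-Lipschitz $\varphi_j$, then $\bar G^2\le\|\frac1m\sum_jT_j^\top T_j\|$.

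This is a two-layer problem with $M_1=1/\sqrt m$ and $M_2=\sqrt m\,\bar G$. With $b=1$, the DSD method uses
$$O(m\log m\cdot\bar GD/\epsilon)$$
queries. In terms of $G$ alone, the optimal deterministic bound is $\Theta(mGD/\epsilon)$, while randomization reduces the leading term to $\sqrt m\,GD/\epsilon$ [3]. When $\bar G$ is of order $G/\sqrt m$, the DSD method thus matches the randomized bound up to a factor $\log m$. By Theorem 3, no deterministic method can remove that factor at high accuracy.

### 4.2 Risk Averse Optimization

Let $g_1,\dots,g_m$ be the costs of equally likely scenarios. Consider the mean-upper-semideviation model of [1, Section 5.1], whose outer layer is
$$f_1(y)=\bar y+\frac cm\sum_j\max\{y_j-\bar y,0\},\qquad \bar y=\frac1m\sum_jy_j,\quad c\in[0,1].$$
Its subgradients have entries $(1+c(t_j-\bar t))/m$, where $t\in[0,1]^m$ and $\bar t$ is the mean of $t$. They are non-negative, and their squared norm is at most $5/(4m)$. Hence $M\le\frac{\sqrt5}2\bar G$.

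Given the prox-mappings of $f_1$ and the $g_j$, it follows that $O(\log m\cdot\bar GD/\epsilon)$ passes over the scenarios suffice. The bound for the sequential dual method in [2, Theorem 2.6] scales with the largest scenario Lipschitz constant instead. That method does use a weaker oracle, since it treats $T_j$ and $\varphi_j$ separately.

## 5 Conclusion

For deterministic methods, the $O(1/\epsilon)$ complexity of structured non-smooth optimization carries over to wide nested problems at a cost of $\Theta(\sqrt b+\log m)$, until the subgradient method takes over. Updating the components of a layer sequentially lowers the dependence on width from $\sqrt m$ to $\log m$. We have not shown that the linear dependence on $k$ is optimal, and our lower bounds do not cover randomized methods.

## 6 Appendix

### 6.1 A Technical Lemma for Logarithmic Profiles

For a finitely supported $\xi:\mathbb Z\to\mathbb R$, define
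$$\mathcal M\xi(r)=\sup_{\ell\ge1}\frac1\ell\sum_{|i|\le\ell}|\xi(r+i)|,\qquad \mathcal H\xi(r)=\sup_{\ell\ge1}\Big|\sum_{0<|i|\le\ell}\frac{\xi(r+i)}i\Big|.$$
We use two classical facts. The maximal operator $\mathcal M$ is bounded on $\ell_2(\mathbb Z)$ [20], and so is the maximal discrete Hilbert transform $\mathcal H$ [19]. Thus $\mathcal G\xi:=\mathcal H\xi+15\mathcal M\xi$ satisfies
$$\|\mathcal G\xi\|\le C_0\|\xi\| \tag{6.1}$$
for an absolute constant $C_0$. Summation by parts shows that, for a non-negative non-increasing sequence $\psi$,
$$\sum_{i\ge1}\psi_i|\xi(r\pm i)|\le\Big(\sum_{i\ge1}\psi_i\Big)\mathcal M\xi(r). \tag{6.2}$$

Fix an integer $K\ge1$. Let $\phi(d)=\sum_{d<i\le K}1/i$ and $H=\phi(0)$. For a non-empty set $Q\subset\{1,\dots,K\}$, define the profile
$$Y_Q(s)=\phi(\operatorname{dist}(s,Q)).$$
It equals $H$ on $Q$, and it vanishes for $s\le-K$ and for $s\ge2K$. Write $\nabla Y(s)=Y(s)-Y(s-1)$.

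**Lemma 2.** *Let $\Sigma=\sum_{r\in Q}\mathcal G\xi(r)$. Then*
$$\Big|\sum_s\nabla Y_Q(s)\xi(s)\Big|\le\Sigma,\qquad \Big|\sum_{s\le r}\nabla Y_Q(s)\xi(s)\Big|\le\Sigma+H\,\mathcal M\xi(r)\quad(r\in Q).$$

*Proof.* Put
$$P^+(r,\ell)=\sum_{i=1}^\ell\frac{\xi(r+i)}i,\qquad P^-(r,\ell)=\sum_{i=1}^\ell\frac{\xi(r+1-i)}i.$$
For $\ell\ge1$, their difference $P^+-P^-$ equals
$$\sum_{0<|i|\le\ell}\frac{\xi(r+i)}i-\xi(r)+\sum_{i=1}^{\ell-1}\frac{\xi(r-i)}{i(i+1)}+\frac{\xi(r-\ell)}\ell.$$
Hence, for all $\ell\ge0$,
$$|P^+(r,\ell)-P^-(r,\ell)|\le\mathcal H\xi(r)+3\mathcal M\xi(r). \tag{6.3}$$

For $r\in Q$, let $S(r)=\sum_{s\le r}\nabla Y_Q(s)\xi(s)-P^+(r,K)$. At the first point of $Q$ we have $S(r)=P^-(r,K)-P^+(r,K)$, which is bounded by (6.3).

Let $r<r'$ be consecutive points of $Q$, and put $\Delta=r'-r$ and $\ell=\lfloor\Delta/2\rfloor$. The indices $r<s\le r'$ contribute $P^-(r',\ell)-P^+(r,\ell)$ to the sum. Therefore
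$$S(r')-S(r)=P^-(r',\ell)-P^+(r',\ell)+\sum_{i\ge1}c_i\,\xi(r+i),$$
where
$$c_i=\frac{\mathbf 1\{\ell<i\le K\}}i-\frac{\mathbf 1\{\ell<i-\Delta\le K\}}{i-\Delta}.$$
We bound these coefficients in three ranges:

- for $i\le2\Delta$, we have $|c_i|\le1/(\ell+1)\le2/\Delta$;
- for $2\Delta<i\le K$, we have $|c_i|\le2\Delta/i^2$;
- for all other $i$, we have $|c_i|\le(2/K)\mathbf 1\{i\le2K\}$.

So $|c_i|$ is dominated by the non-increasing sequence $\min\{2/\Delta,8\Delta/i^2\}+(2/K)\mathbf 1\{i\le2K\}$, whose sum is at most 12. By (6.2) and (6.3),
$$|S(r')-S(r)|\le\mathcal H\xi(r')+3\mathcal M\xi(r')+12\mathcal M\xi(r).$$
Summing gives $|S(r)|\le\Sigma$ for every $r\in Q$. At the last point of $Q$, $S(r)$ is the full sum, which proves the first claim. The second follows because $|P^+(r,K)|\le H\,\mathcal M\xi(r)$ by (6.2). ∎

### 6.2 Lower Complexity Bounds

**Proof of Theorem 3.** By scaling, take $M_1=M_2=1$. We give two constructions. The first achieves $\theta$ of order $\min\{\sqrt b/N,1/\sqrt N\}$, and the second achieves $\theta$ of order $\min\{\log m/N,1/\sqrt N\}$. Taking the better one proves the theorem.

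Both have the form
$$f_{2,j}(x)=\kappa^{-1}\max_{\pi\in\mathcal P_j}\langle\pi,U^\top x\rangle.$$
Here $\mathcal P_j\subset\mathbb R^d$ is a finite set of *pieces*, $U$ is an $n\times d$ matrix with orthonormal columns, and $\kappa$ is fixed in advance. The polytope $\Pi_j$ is $\kappa^{-1}U\operatorname{conv}\mathcal P_j$. Part a) follows once we show that
$$\sum_j\max_{\pi\in\mathcal P_j}\langle\pi,\xi\rangle^2\le\kappa^2\|\xi\|^2\qquad\text{for all }\xi\in\mathbb R^d. \tag{6.4}$$

The adversary creates pieces and columns of $U$ as the queries arrive. Each new column is orthogonal to all earlier columns and to all query points $w$ received so far, including the current ones. There will be at most $9Nm$ columns and $3Nm$ query points, so $n\ge12Nm$ suffices.

A query is answered using the pieces created so far, including any that it creates itself. When $\tau=0$, the subgradient of the earliest active piece is returned. Such an answer $(y,\cdot,\cdot)$ satisfies (1.2) for the final function provided that

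**(C)** no later piece of that component exceeds the current maximum at $y$.

Indeed, under (C) the current function is a minorant of the final one and agrees with it at $y$. Its subgradients at $y$ are therefore subgradients of the final function.

After the method outputs $\bar x$, we append one first-order query at $\bar x$ for each component. The adversary processes these like all other queries.

#### The factor $\sqrt b$

Put the appended queries in $\lceil m/b\rceil$ further rounds. In total there are $R\le3Nm/b$ rounds and at most $2Nm$ queries.

Group the components into $\lfloor m/2\rfloor$ pairs, and label the members of each pair $+$ and $-$. A leftover component is set to zero. A round *touches* a pair if it queries either member. Let
$$B=16N,\qquad \nu=\min\{1,\sqrt{N/b}\},\qquad \kappa=13\sqrt N.$$

Round $r$ creates a shared coordinate vector $\mathbf e_r$. Suppose it touches a pair $P$, and let $T$ be the set of earlier rounds that touched $P$.

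- If $|T|<B-1$, create a coordinate vector $\mathbf e_{r,P}$. Give the two members the pieces
$$\pi_{r,P}^\pm=\pm\Big(2\sum_{r'\in T}\mathbf e_{r',P}+\mathbf e_{r,P}\Big)-\nu\mathbf e_r.$$
- If $|T|=B-1$, give them the pieces $\pm2\sum_{r'\in T}\mathbf e_{r',P}$ and call the pair *closed*. It receives no further pieces.

*Consistency.* Only the first case needs checking. Put $\xi=U^\top y$. By (1.2), $\xi$ equals $U^\top w$ minus a non-negative combination of the current pieces. Let $t\ge0$ be the coefficient of $\pi_{r,P}^\pm$ in this combination.

The vector $U^\top w$ vanishes on the coordinates of rounds $r,r+1,\dots$. Hence $\langle\mathbf e_{r,P},\xi\rangle=\mp t$ and $\langle\mathbf e_r,\xi\rangle=\nu t$, and $\xi$ vanishes on the coordinates of later rounds. Any later piece minus $\pi_{r,P}^\pm$ equals $\pm\mathbf e_{r,P}+\nu\mathbf e_r$ plus a vector supported on later rounds. Its inner product with $\xi$ is $-t(1-\nu^2)\le0$. This proves (C).

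*Part a).* Select one piece for each component and form the matrix with these rows. Different pairs use disjoint coordinates $\mathbf e_{r,P}$, and each row has norm at most $2\sqrt B$ on them. That part of the matrix has norm at most $2\sqrt{2B}=8\sqrt{2N}$.

On the shared coordinates, each row has at most one non-zero entry and each column has at most $2b$. That part has norm at most $\nu\sqrt{2b}\le\sqrt{2N}$. Since $9\sqrt2<13$, (6.4) holds.

*Part b).* The members of each pair have pieces whose sum is either $0$ or $-2\nu\mathbf e_r$ for an appended round $r$. In the latter case $U\mathbf e_r$ is orthogonal to $\bar x$. Every pair therefore contributes a non-negative amount at $\bar x$.

*Part c).* At most $2Nm/B=m/8$ pairs close, so at least $m/3-m/8\ge m/5$ never do. Let $x^\circ=R^{-1/2}\sum_rU\mathbf e_r$. At this point the members of closed pairs have value $0$, and the members of the other pairs have value $-\nu/(\kappa\sqrt R)$. Hence
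$$f_1(f_2(x^\circ))\le-\frac{2\sqrt m\,\nu}{5\kappa\sqrt R}\le-\frac1{60}\min\Big\{\frac{\sqrt b}N,\frac1{\sqrt N}\Big\}.$$

#### The factor $\log m$

We now allow the method to make its at most $Nm$ queries one at a time. Use the notation of Subsection 6.1, with
$$K=\lfloor m/2\rfloor,\qquad B=12N,\qquad \kappa=5C_0(\sqrt B+H).$$
Note that $H\ge\ln(K+1)\ge\frac12\ln m$.

Divide the queries into *phases* of $K$ consecutive queries. Pad the method's last phase with dummy queries, so that the appended queries at $\bar x$ start a new phase. Pad the final phase with further queries at $\bar x$. There are at most $3Nm$ queries in all.

Each phase has $3K$ coordinates of its own, labeled $-K+1,\dots,2K$. Thus $d\le9Nm$. The $r$th query of the phase is assigned to the coordinate labeled $r$. Coordinates are ordered first by phase and then by label.

A component *closes* at its $B$th query. Its first $B$ queries are called *counted*. At most $m/4$ components ever close. In each phase, component $j$ receives a profile $Y_j$ as follows.

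1. If $j$ closed in an earlier phase, then $Y_j=0$.
2. If $j$ has counted queries at a non-empty set $Q$ of positions, call it *busy* and put $Y_j=Y_Q$. If it closes at position $r$, modify this by setting $Y_j(s)=0$ for $s\ge r$.
3. The remaining components are *idle*. There are at least $m-K-m/4\ge m/4$ of them. Each receives minus the sum of the busy profiles, divided by the number of idle components.

Let $\hat\pi_j\in\mathbb R^d$ consist of the increments $\nabla Y_j$ from all phases. By the third rule,
$$\sum_j\hat\pi_j=0. \tag{6.5}$$
A counted query to $j$ creates one piece, namely $\hat\pi_j$ with all entries after the query's coordinate set to zero. At every query, the adversary chooses any missing columns of $U$ up to that query's coordinate. The remaining columns are chosen at the end.

This piece is known when the query arrives. Earlier phases are complete, and for $s\le r$ with $r\in Q$, the distance from $s$ to $Q$ does not depend on the elements of $Q$ beyond $r$.

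*Consistency.* The vector $U^\top y$ vanishes after the query's coordinate. Up to that coordinate, all later pieces of the component agree with the newly created one. Uncounted queries are followed by no new pieces of that component. So (C) holds.

*Part a).* Fix $\xi\in\mathbb R^d$. Extend the block of $\xi$ belonging to each phase by zero to $\mathbb Z$, and apply $\mathcal G$ to it. Let $\rho_j^2$ be the sum of the squares of the resulting values at the counted queries of $j$. Distinct queries have distinct coordinates, so (6.1) gives $\|\rho\|\le C_0\|\xi\|$.

Let $\pi$ be either $\hat\pi_j$ or a piece of $j$. We bound the contribution to $\langle\pi,\xi\rangle$ of each phase in which $j$ is busy.

- A complete phase in which $j$ does not close contributes at most $\sum_{r\in Q}\mathcal G\xi(r)$ in absolute value, by Lemma 2.
- Truncation at position $r$ adds at most $H\,\mathcal M\xi(r)$, again by Lemma 2.
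- Closing at position $r$ amounts to truncating there and subtracting $H\xi(r)$. It adds at most $2H\,\mathcal M\xi(r)\le H\,\mathcal G\xi(r)$.

At most one contributing phase is truncated or closing, and $j$ has at most $B$ counted queries. By the Cauchy–Schwarz inequality, the absolute contributions of the busy phases sum to at most $(\sqrt B+H)\rho_j$.

Applying this bound to every $\hat\pi_{j'}$, the third rule shows that the idle phases of $j$ contribute at most
$$\frac4m\sum_{j'}(\sqrt B+H)\rho_{j'}\le\frac4{\sqrt m}(\sqrt B+H)\|\rho\|.$$
Taking the Euclidean norm over $j$, we obtain
$$\Big(\sum_j\max_{\pi\in\mathcal P_j}\langle\pi,\xi\rangle^2\Big)^{1/2}\le5(\sqrt B+H)\|\rho\|\le\kappa\|\xi\|.$$
This is (6.4).

*Part b).* The vector $U^\top\bar x$ is supported on the phases before the appended queries. Every component has a piece that agrees with $\hat\pi_j$ on those phases. It is the closing piece if $j$ has already closed, and otherwise the piece created by the first appended query to $j$. By (6.5), $\sum_jf_{2,j}(\bar x)\ge0$.

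*Part c).* All profiles vanish at $-K$ and at $2K$. Hence the entries of a piece created at position $r$ sum to $Y_j(r)$. This equals $0$ for a closing piece and $H$ for every other piece.

Let $x^\circ=-U\mathbf 1/\sqrt d$. At this point closed components have value $0$. The other components, of which there are at least $3m/4$, have value $-H/(\kappa\sqrt d)$. Therefore
$$f_1(f_2(x^\circ))\le-\frac{H}{4\kappa\sqrt N}\le-\frac1{100\,C_0}\min\Big\{\frac HN,\frac1{\sqrt N}\Big\}.$$
Since $H\ge\frac12\ln m$, the proof is complete. ∎
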